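\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\Law}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Convergence Rate for a One-Dimensional LQG Mean Field Game with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the three convergence rates stated by Jian, Song and Ye for their one-dimensional Linear-Quadratic-Gaussian game with Brownian common noise. As in their work, the equilibrium is in linear feedback form, the initial states are i.i.d.\ with a finite moment of some order $q>4$, and the Wasserstein exponent $p$ lies in $[1,2]$. One completion of the square yields both equilibria, and one Hilbert space estimate controls the empirical measure at all times. The argument also removes the logarithm from their time-uniform bound at $p=1$.
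\end{abstract}

\section{Introduction}

A Mean Field Game (MFG), in the sense of Lasry and Lions \cite{LL07} and of Huang, Malham\'e and Caines \cite{HMC06}, describes a symmetric game in the limit of many players. To use it in place of an $N$-player game, one needs to know the size of the error.

Jian, Song and Ye \cite{JSY23} study this error for a one-dimensional Linear-Quadratic-Gaussian (LQG) game in which each player pays for her mean squared distance to the population. Write $\hat X^{(N)}_t=(\hat X^{(N)}_{it}:1\le i\le N)$ for the equilibrium states, $\rho(\hat X^{(N)}_t)$ for their empirical measure, $\hat X_t$ for the MFG equilibrium state, and $\hat m_t$ for its law given the common noise. They pose three questions, of which the first concerns a single player.
\begin{itemize}
\item[(Q1)] How fast does $\W_p(\Law(\hat X^{(N)}_{1t}),\Law(\hat X_t))$ tend to zero?
\end{itemize}
Here $\W_p$ is the Wasserstein distance of order $p$. For other classes of games, rates have been obtained through the master equation in \cite{CDLL19}, and for an LQG game with Markov chain common noise in \cite{JLSY}. The other two questions concern the whole population.
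\begin{itemize}
\item[(Q2)] How fast does $\E[\W_p^p(\rho(\hat X^{(N)}_t),\hat m_t)]$ tend to zero?
\item[(Q3)] How fast does $\E[\sup_{t\le T}\W_p^p(\rho(\hat X^{(N)}_t),\hat m_t)]$ tend to zero?
\end{itemize}
For independent samples, the analogue of (Q2) is treated by Fournier and Guillin \cite{FG15}, and that of (Q3) by Horowitz and Karandikar \cite{HK94}. For games with a sufficiently regular master equation, Theorem 3.1 of \cite{DLR20} addresses both questions. Its bound for (Q3) is $O(N^{-2/(d+8)})$ for $p=2$ in dimension $d$.

The main theorem of \cite{JSY23} assumes $p\in[1,2]$ and i.i.d.\ initial states with a moment of order $q>4$. It answers all three questions with $O(N^{-1/2})$, except for an additional factor $\ln N$ in (Q3) when $p=1$. Our contribution is a short proof of this theorem, for the same equilibria and under the same assumptions, in which the logarithm does not appear.

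The proof in \cite{JSY23} goes through HJB equations, a system of thirteen equations for the MFG, a Riccati system with $O(N^3)$ unknowns for the finite game, and the theorem of \cite{FG15} in dimensions one and two. We replace these by two observations.
\begin{itemize}
\item A deviating player influences her running cost only through her control and her distance to the mean of the other players. Both equilibria therefore follow from one scalar identity (Lemma \ref{l:square}).
\item On the line, $\W_p^p$ is dominated by a Hilbert norm of the difference of the distribution functions. In that norm, the distribution function of a particle with a H\"older path is itself H\"older in time. Random signs and a geometric series then answer (Q3), and with it (Q2) (Lemmas \ref{l:hilbert} and \ref{l:unif}).
\end{itemize}

The second observation also supplies a step that appears to be missing from the arXiv version of \cite{JSY23}. Lemma 6 there bounds a supremum over a scalar $\sigma$ for samples $\gamma_i+\sigma\alpha_i$, with the variables $\alpha_i$ held fixed. In Section 3.4 there, the role of $\alpha_i$ is played by a normalized stochastic integral $Z^{(N)}_{it}$, which changes with $t$. This is harmless at a fixed time, but the lemma does not then control the supremum over $t$.

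The individual tools are classical. Lemma \ref{l:hilbert} combines the Cauchy--Schwarz inequality with a variant of an inequality of Ebralidze, which Dedecker and Merlev\`ede \cite[(1.5)]{DM17} use to bound empirical Wasserstein distances. Symmetrization followed by chaining under a random H\"older constant is the method of Jain and Marcus \cite{JM75}; see also \cite{LT91}. The comparison with independent particles is the synchronous coupling of \cite{Szn91}. Carmona, Fouque and Sun \cite{CFS15} reduce a closely related game to scalar Riccati equations, and the formulas for the present equilibria are those of \cite{JSY23}. Apart from textbook facts, everything we use is proved below.

Section \ref{s:setup} describes the games and states the theorem. Section \ref{s:proof} proves it from two propositions, which are established in Sections \ref{s:mfg} and \ref{s:N}. Section \ref{s:remark} contains complements that the proof does not need.

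\section{Problem setup and main results}\label{s:setup}

Fix $T>0$. We work on one probability space carrying standard real Brownian motions $\tilde W,W_1,W_2,\dots$ and real random variables $\xi_1,\xi_2,\dots$, all mutually independent. The process $\tilde W$ is the common noise. The norm of $L^r$ is written $\|\cdot\|_r$, and $\rho(x)=\frac1N\sum_{i=1}^N\delta_{x_i}$ for $x\in\R^N$. Filtrations are augmented, and $L^4_{\mathbb G}$ is the set of $\mathbb G$-progressive processes $\alpha$ with $\E\int_0^T\alpha_t^4\,dt<\infty$.

\subsection{Equilibrium in the Mean Field Game}

Let $\tilde{\mathbb F}$ be generated by $\tilde W$, and $\mathbb F$ by $(\xi_1,W_1,\tilde W)$. Facing an $\tilde{\mathbb F}$-adapted flow $m$ of probability measures with finite second moments, the generic player chooses $\alpha\in L^4_{\mathbb F}$. Her state and cost are
\begin{gather*}
dX_t=\alpha_t\,dt+dW_{1t}+d\tilde W_t,\qquad X_0=\xi_1,\\
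J[m](\alpha)=\E\Big[\int_0^T\big(\tfrac12\alpha_t^2+F(X_t,m_t)\big)dt\,\Big|\,\mathcal F_0\Big].
\end{gather*}

\begin{defi}
A flow $\hat m$ is an MFG equilibrium, with equilibrium path $\hat X$, if $\hat X$ is the state associated with a minimizer of $J[\hat m]$ and $\hat m_t=\Law(\hat X_t\mid\tilde{\mathcal F}_t)$ for all $t$.
\end{defi}

\subsection{Nash equilibrium in the $N$-player game}

For $N\ge2$, let $\mathbb F^{(N)}$ be generated by $\tilde W$ and $(\xi_i,W_i)_{i\le N}$. Player $i$ chooses $\alpha_i\in L^4_{\mathbb F^{(N)}}$, and her state and cost are
\begin{gather*}
dX^{(N)}_{it}=\alpha_{it}\,dt+dW_{it}+d\tilde W_t,\qquad X^{(N)}_{i0}=\xi_i,\\
J_i^N=\E\Big[\int_0^T\big(\tfrac12\alpha_{it}^2+F(X^{(N)}_{it},\rho(X^{(N)}_t))\big)dt\,\Big|\,\mathcal F^{(N)}_0\Big].
\end{gather*}

\begin{defi}
Let $\phi_1,\dots,\phi_N:[0,T]\times\R^N\to\R$ be continuous, and Lipschitz in $x$ uniformly in $t$. They form a feedback Nash equilibrium if the following holds for each $i$: when all players $j\ne i$ use $\alpha_{jt}=\phi_j(t,X^{(N)}_t)$, the control $\alpha_{it}=\phi_i(t,X_t^{(N)})$ minimizes $J^N_i$ over $L^4_{\mathbb F^{(N)}}$.
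\end{defi}

This is the kind of equilibrium computed by the HJB system in \cite{JSY23}. The open-loop notion, in which the opponents' control processes are frozen, is covered in Section \ref{s:remark}.

\subsection{Main result}

The two assumptions are those of \cite{JSY23}.

\begin{assumption}\label{a:1}
The variables $\xi_i$ are i.i.d., and $\E|\xi_1|^q<\infty$ for some $q>4$.
\end{assumption}

\begin{assumption}\label{a:2}
$F(x,m)=k\int_\R(x-z)^2\,m(dz)$ with a constant $k>0$.
\end{assumption}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:1}--\ref{a:2} hold, and let $(\hat X,\hat m)$ and $\hat X^{(N)}$ be the equilibria given by Propositions \ref{p:mfg} and \ref{p:N} below. There is a constant $C$, depending only on $k$, $T$, $q$ and $\|\xi_1\|_q$, such that for all $N\ge2$, $p\in[1,2]$ and $t\in[0,T]$:
\begin{enumerate}
\item $\W_p\big(\Law(\hat X^{(N)}_{1t}),\Law(\hat X_t)\big)\le CN^{-1/2}$;
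\item $\E\big[\W_p^p\big(\rho(\hat X^{(N)}_t),\hat m_t\big)\big]\le CN^{-1/2}$;
\item $\E\big[\sup_{0\le s\le T}\W_p^p\big(\rho(\hat X^{(N)}_s),\hat m_s\big)\big]\le CN^{-1/2}$.
\end{enumerate}
\end{theorem}

\section{Proof of the main result from two propositions}\label{s:proof}

For $\lambda\in[1,2]$, the function
\[
v_\lambda(t)=\sqrt{2k/\lambda}\,\tanh\big(\sqrt{2k\lambda}\,(T-t)\big)
\]
solves $v'=\lambda v^2-2k$ with $v(T)=0$. Put $b=v_1$ and $b_N=v_{1+1/N}$. Since $v_\lambda(t)$ is smooth in $(\lambda,t)\in[1,2]\times[0,T]$, on $[0,T]$ we have
\begin{equation}\label{e:b}
0\le b,\,b_N\le\sqrt{2k},\qquad |b_N-b|\le C/N.
\end{equation}
Let $\hat\mu_t=\E\xi_1+\tilde W_t$, and define $Y_i$ by
\begin{equation}\label{e:Y}
dY_{it}=-b(t)Y_{it}\,dt+dW_{it},\qquad Y_{i0}=\xi_i-\E\xi_1.
\end{equation}
The processes $Y_i$ are i.i.d., centered, and independent of $\tilde W$.

\begin{prop}\label{p:mfg}
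Under Assumptions \ref{a:1}--\ref{a:2}, let $\hat m_t$ be the translate of $\Law(Y_{1t})$ by $\hat\mu_t$. Then $\hat m$ is an MFG equilibrium, with path $\hat X=\hat\mu+Y_1$.
\end{prop}

\begin{prop}\label{p:N}
Under Assumptions \ref{a:1}--\ref{a:2}, the functions $\phi_i(t,x)=-b_N(t)(x_i-\frac1N\sum_jx_j)$ form a feedback Nash equilibrium. With $\bar X_t=\frac1N\sum_j\hat X^{(N)}_{jt}$, its path solves
\begin{equation}\label{e:XN}
d\hat X^{(N)}_{it}=-b_N(t)\big(\hat X^{(N)}_{it}-\bar X_t\big)dt+dW_{it}+d\tilde W_t,\qquad \hat X^{(N)}_{i0}=\xi_i.
\end{equation}
\end{prop}

These are exactly the paths in Propositions 1 and 2 of \cite{JSY23}, whose coefficients are $a=b/2$ and $a^N=\frac{N-1}{2N}b_N$. Thus Theorem \ref{t:main} contains Theorem 1 of that paper.

\subsection{Preliminaries}

Fix $q>4$. Let $w(z)=(1+|z|)^{q-1}$ and $H=L^2(\R,w(z)dz)$, with norm $|\cdot|_H$. Denote by $\Phi_\mu$ the distribution function of a probability measure $\mu$ on $\R$.

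\begin{lemma}\label{l:hilbert}
For $p\in[1,2]$ and probability measures $\mu,\nu$ on $\R$,
\[
\W_p^p(\mu,\nu)\le C_q\,|\Phi_\mu-\Phi_\nu|_H,\qquad C_q=4\sqrt{2/(q-4)}.
\]
\end{lemma}

\begin{proof}
For $x\le y$ we have $\int_x^y|z|\,dz\ge(y-x)^2/4$, so
\[
(y-x)^p\le(y-x)+(y-x)^2\le4\int_x^y(1+|z|)\,dz.
\]
Couple $\mu$ and $\nu$ by the quantiles $\Phi_\mu^{-1}(U)$ and $\Phi_\nu^{-1}(U)$, with $U$ uniform on $(0,1)$. The probability that exactly one of them is at most $z$ equals $|\Phi_\mu(z)-\Phi_\nu(z)|$. By Fubini's theorem,
\[
\W_p^p(\mu,\nu)\le4\int_\R(1+|z|)\,|\Phi_\mu(z)-\Phi_\nu(z)|\,dz.
\]
Now apply the Cauchy--Schwarz inequality, using $\int_\R(1+|z|)^{3-q}dz=2/(q-4)$.
\end{proof}

We also need a case of Khintchine's inequality. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs and $a_i\in\R$. Expanding the power and comparing each term with its counterpart for standard Gaussian variables gives $\E(\sum_i\varepsilon_ia_i)^8\le105(\sum_ia_i^2)^4$. Since $105^{1/4}<4$, Minkowski's integral inequality in $L^4$ yields, for $h_1,\dots,h_N\in H$,
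\begin{equation}\label{e:khin}
\Big\|\,\big|\textstyle\sum_i\varepsilon_ih_i\big|_H\Big\|_8^2
\displaystyle\le\int_\R\big\|{\textstyle\sum_i}\varepsilon_ih_i(z)\big\|_8^2\,w(z)\,dz
\le4\sum_i|h_i|_H^2.
\end{equation}

\subsection{Empirical measures of independent H\"older paths}

For a path $y:[0,T]\to\R$, set
\[
R(y)=1+\sup_t|y_t|+\sup_{s\ne t}\frac{|y_t-y_s|}{|t-s|^{1/3}}.
\]

\begin{lemma}\label{l:unif}
Let $Y_1,\dots,Y_N$ be any i.i.d.\ continuous real processes with $\E R(Y_1)^q<\infty$, where $q>4$. Write $\rho_t=\rho(Y_{1t},\dots,Y_{Nt})$. For $p\in[1,2]$,
\[
\E\Big[\sup_{t\le T}\W_p^p\big(\rho_t,\Law(Y_{1t})\big)\Big]\le C_{q,T}\,\big(\E R(Y_1)^q\big)^{1/2}\,N^{-1/2}.
\]
\end{lemma}

\begin{proof}
By rescaling time we may take $T=1$. Both measures are $\W_p$-continuous in $t$, so the supremum is measurable.

\emph{Random signs.} Let $(Y_i')$ be an independent copy of $(Y_i)$, and let $\E'$ denote integration over this copy. Define
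\[
V_{it}=\one_{[Y_{it},\infty)}-\one_{[Y'_{it},\infty)}\in H,\qquad S_t=\sum_{i=1}^N\varepsilon_iV_{it},
\]
where the signs are independent of all the paths. Then $\Phi_{\rho_t}-\Phi_{\Law(Y_{1t})}=\frac1N\E'\sum_iV_{it}$. Exchanging $Y_i$ and $Y_i'$ changes the sign of the whole path $V_i$, so the processes $\sum_iV_i$ and $S$ have the same law. Lemma \ref{l:hilbert} and Jensen's inequality give
\begin{equation}\label{e:sym}
\E\sup_t\W_p^p\big(\rho_t,\Law(Y_{1t})\big)\le\frac{C_q}N\,\E\sup_t|S_t|_H.
\end{equation}

\emph{Increments.} For real $x$ and $y$,
\[
|\one_{[x,\infty)}-\one_{[y,\infty)}|_H^2\le\big(1+\max(|x|,|y|)\big)^{q-1}|x-y|.
\]
With $K_i=R(Y_i)^{q/2}+R(Y_i')^{q/2}$, it follows that $|V_{it}-V_{is}|_H\le K_i|t-s|^{1/6}$. In particular, $S$ is continuous in $H$. Comparing both indicators with $\one_{[0,\infty)}$ also shows that $|V_{i0}|_H\le K_i$. Now freeze the paths, let $\E_\varepsilon$ denote integration over the signs, and put $K=2(\sum_iK_i^2)^{1/2}$. By \eqref{e:khin},
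\[
\E_\varepsilon|S_0|_H\le K,\qquad \E_\varepsilon|S_t-S_s|_H^8\le K^8|t-s|^{4/3}.
\]

\emph{Summation.} Let $D_n=\max_{0\le j<2^n}|S_{(j+1)2^{-n}}-S_{j2^{-n}}|_H$. Bounding the maximum of the eighth powers by their sum, we get
\[
\E_\varepsilon D_n\le\big(2^nK^82^{-4n/3}\big)^{1/8}=2^{-n/24}K.
\]
The binary expansion of $t$ and the continuity of $S$ show that $\sup_t|S_t|_H\le|S_0|_H+\sum_{n\ge1}D_n$. Hence
\[
\E\sup_t|S_t|_H\le\E K\sum_{n\ge0}2^{-n/24}.
\]
Finally, $\E K\le2(N\,\E K_1^2)^{1/2}\le4(N\,\E R(Y_1)^q)^{1/2}$, and \eqref{e:sym} gives the claim.
\end{proof}

The eighth moment is taken only over the signs. This is why any $q>4$ is enough for the paths.

\subsection{Proof of Theorem \ref{t:main}}

We return to the processes \eqref{e:Y}. By Kolmogorov's criterion \cite[Theorem I.2.1]{RY99}, the $1/3$-H\"older seminorm of Brownian motion on $[0,T]$ has moments of every order, and hence so does $R(W_1)$. Gronwall's inequality gives $\sup_t|Y_{1t}|\le C(|Y_{10}|+R(W_1))$. Inserting this in the drift of \eqref{e:Y}, we obtain
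\[
R(Y_1)\le C\big(|Y_{10}|+R(W_1)\big)\in L^q.
\]
Thus Lemma \ref{l:unif} applies.

Next we compare $\hat X^{(N)}_i$ with $\hat\mu+Y_i$. The drifts in \eqref{e:XN} sum to zero, so
\[
\bar X_t-\hat\mu_t=\frac1N\sum_{j=1}^N(\xi_j-\E\xi_1+W_{jt}),\qquad
\|\bar X_t-\hat\mu_t\|_2^2=\frac{\operatorname{Var}\xi_1+t}N.
\]
In $\Delta_i=\hat X^{(N)}_i-\hat\mu-Y_i$ both noises cancel, leaving
\[
\frac{d}{dt}\Delta_i=-b_N\Delta_i+(b-b_N)Y_i+b_N(\bar X-\hat\mu),\qquad\Delta_{i0}=0.
\]
Since $b_N\ge0$, variation of constants and \eqref{e:b} yield
\begin{equation}\label{e:delta}
\Big\|\sup_t|\Delta_{it}|\Big\|_2\le\int_0^T\Big(\frac CN\|Y_{it}\|_2+\sqrt{2k}\,\|\bar X_t-\hat\mu_t\|_2\Big)dt\le CN^{-1/2}.
\end{equation}
Part 1 follows, because $\hat X^{(N)}_1-\hat X=\Delta_1$ and $p\le2$.

For part 3, translate both measures by $-\hat\mu_t$, which preserves their distance, and match the atom $Y_{it}+\Delta_{it}$ with $Y_{it}$. The triangle inequality gives
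\[
\W_p^p\big(\rho(\hat X^{(N)}_t),\hat m_t\big)\le\frac2N\sum_{i=1}^N|\Delta_{it}|^p+2\,\W_p^p\big(\rho_t,\Law(Y_{1t})\big).
\]
By \eqref{e:delta} and Lemma \ref{l:unif}, the expected supremum of the right side is at most $C(N^{-p/2}+N^{-1/2})$. This proves part 3, which implies part 2. \qed

\section{Proposition \ref{p:mfg}: the MFG path}\label{s:mfg}

\subsection{A scalar control problem}

\begin{lemma}\label{l:square}
Let $\kappa>0$, $c\in C[0,T]$, and suppose that $A\in C^1[0,T]$ solves
\[
A'=A^2+2cA-2\kappa,\qquad A(T)=0.
\]
Let $M$ be a constant $\sigma$ times a Brownian motion for a filtration $\mathbb G$, and let $Z_0\in L^4$ be $\mathcal G_0$-measurable. For $\alpha\in L^4_{\mathbb G}$, let $dZ=(\alpha-cZ)\,dt+dM$. Then
\[
I(\alpha)=\E\Big[\int_0^T\big(\tfrac12\alpha_t^2+\kappa Z_t^2\big)dt\,\Big|\,\mathcal G_0\Big]
\]
has a unique minimizer, given by the feedback $\alpha=-AZ$.
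\end{lemma}

\begin{proof}
It\^o's formula and the equation for $A$ give
\[
d\big(\tfrac12AZ^2\big)=\Big(\tfrac12(\alpha+AZ)^2-\tfrac12\alpha^2-\kappa Z^2+\tfrac12\sigma^2A\Big)dt+AZ\,dM.
\]
The stochastic integral is a martingale, since $\E\sup_tZ_t^2<\infty$. Therefore
\[
2I(\alpha)=A(0)Z_0^2+\sigma^2\int_0^TA\,dt+\E\Big[\int_0^T(\alpha+AZ)^2dt\,\Big|\,\mathcal G_0\Big].
\]
The last term vanishes exactly when $\alpha=-AZ$ almost everywhere. This feedback gives a linear equation for $Z$ with bounded coefficients. Its unique solution has $\E\sup_tZ_t^4<\infty$, so the control is admissible.
\end{proof}

\subsection{Proof of Proposition \ref{p:mfg}}

The measure $\hat m_t$ has mean $\hat\mu_t$, so
\[
F(x,\hat m_t)=k(x-\hat\mu_t)^2+k\operatorname{Var}Y_{1t}.
\]
The last term does not depend on the control, and $Z=X-\hat\mu$ satisfies $dZ=\alpha\,dt+dW_1$ with $Z_0=Y_{10}$. By Lemma \ref{l:square} with $(\kappa,c,A)=(k,0,b)$, the optimal control is $\alpha=-bZ$. Under this control $Z=Y_1$, that is, $\hat X=\hat\mu+Y_1$. Since $\hat\mu_t$ is $\tilde{\mathcal F}_t$-measurable and $Y_1$ is independent of $\tilde{\mathcal F}_t$, we have $\Law(\hat X_t\mid\tilde{\mathcal F}_t)=\hat m_t$. \qed

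\section{Proposition \ref{p:N}: the $N$-player game}\label{s:N}

We drop the superscript $(N)$. Let player $i$ use an arbitrary admissible control $\alpha$, while every $j\ne i$ uses $\phi_j$. Write $\bar X_{-i}$ and $\bar W_{-i}$ for the averages of $X_j$ and $W_j$ over $j\ne i$, and $\bar X$ for the average of all $N$ states. Put
\[
Z=X_i-\bar X_{-i},\qquad\theta=1-1/N.
\]
Then $X_i-\bar X=\theta Z$ and $\bar X_{-i}-\bar X=-Z/N$. Expanding the squares around $\bar X_{-i}$ gives
\[
F(X_i,\rho(X))=k\theta Z^2+\frac kN\sum_{j\ne i}(X_j-\bar X_{-i})^2.
\]
The sum does not depend on $\alpha$, because for $j\ne i$,
\[
d(X_j-\bar X_{-i})=-b_N(X_j-\bar X_{-i})\,dt+d(W_j-\bar W_{-i}).
\]
Moreover, the drift of $\bar X_{-i}$ is $-b_N(\bar X_{-i}-\bar X)=b_NZ/N$, so
\[
dZ=\big(\alpha-b_NZ/N\big)dt+d(W_i-\bar W_{-i}).
\]
Player $i$ therefore faces the problem of Lemma \ref{l:square} with $\kappa=k\theta$ and $c=b_N/N$. The function $A=\theta b_N$ vanishes at $T$ and satisfies
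\[
A^2+2cA-2\kappa=\theta\big((1+1/N)b_N^2-2k\big)=A'.
\]
Her best response is thus $\alpha=-\theta b_NZ=-b_N(X_i-\bar X)=\phi_i(t,X)$. This proves Proposition \ref{p:N} and completes the proof of Theorem \ref{t:main}. \qed

\section{Further remarks}\label{s:remark}

\paragraph{The uniform rate is optimal.}
The two-point example of \cite{FG15} shows that the exponent in part 3 cannot be improved under Assumptions \ref{a:1}--\ref{a:2}, for any $p\in[1,2]$. Let $\xi_1$ be uniform on $\{-1,1\}$, and let $B$ count the indices $i\le N$ with $\xi_i=1$. Then $\W_p^p(\rho(\hat X^{(N)}_0),\hat m_0)=2^p|B/N-1/2|$, whose mean is asymptotic to $2^p(2\pi N)^{-1/2}$.

\paragraph{Open-loop equilibria.}
Under the same assumptions, Theorem \ref{t:main} also holds if a deviation leaves the opponents' control processes unchanged. Consider the condition
\begin{equation}\label{e:foc}
\alpha_t=-2k\,\E\Big[\int_t^TZ_s\,ds\,\Big|\,\mathcal G_t\Big]\quad\text{for almost every }t.
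\end{equation}
It is the first-order condition of the convex problem in Lemma \ref{l:square} with $(\kappa,c,A)=(k,0,b)$. So whenever $dZ=\alpha\,dt+dM$, it is equivalent to $\alpha=-bZ$.

Each player's open-loop cost is convex in her control, and the derivative of $F(x_i,\rho(x))$ in $x_i$ is $2k(x_i-\bar x)$. Hence a profile is an open-loop equilibrium exactly when each pair $(\alpha_i,Z_i)$, with $Z_i=X_i-\bar X$, satisfies \eqref{e:foc} for $\mathbb G=\mathbb F^{(N)}$. As $\sum_iZ_i=0$, these conditions force $\sum_i\alpha_i=0$, and so do the relations $\alpha_i=-bZ_i$. In either case $dZ_i=\alpha_i\,dt+d(W_i-\frac1N\sum_jW_j)$, so the two sets of conditions are equivalent. The open-loop equilibrium is therefore unique, and it is given by \eqref{e:XN} with $b$ in place of $b_N$. Section \ref{s:proof} applies to it without change.

\paragraph{Uniqueness in the MFG.}
At any MFG equilibrium, optimality gives \eqref{e:foc} with $\mathbb G=\mathbb F$ and $Z_t=X_t-\E[X_t\mid\tilde{\mathcal F}_t]$. Conditioning on $\tilde{\mathcal F}_t$ yields $\E[\alpha_t\mid\tilde{\mathcal F}_t]=0$. The increments of $\tilde W$ after $t$ are independent of $\mathcal F_t$, so $\E[\alpha_t\mid\tilde{\mathcal F}_T]=0$ as well. Thus $\E[X_t\mid\tilde{\mathcal F}_t]=\hat\mu_t$ and $dZ=\alpha\,dt+dW_1$. It follows that $\alpha=-bZ$, which is the equilibrium of Proposition \ref{p:mfg}.

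\end{document}
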